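# An Efficient Ville Theorem for Finite-State Hypotheses, and the Cost of Betting against LLM-Generated Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

Online detectors of LLM-generated texts that are based on betting raise an alarm when a wealth process reaches $1/\alpha$. Ville's theorem says that this form costs no power, but the strategy it supplies can be intractable even when the original test is simple. We ask when an efficient test can be replaced by an efficient bettor.

Suppose that the null and the alternative each allow the law of the next observation to be chosen adaptively from an arbitrary set, which may depend on an observable state with $w$ values. We prove that every level-$\alpha$ test with horizon $T$ is matched by a bettor with the same level, whose worst-case power is smaller by at most $\delta$. The bettor calls the test a polynomial number of times that does not depend on $\alpha$, and it keeps $O(\log(wT/\delta))$ bits between rounds. It uses a stored table of size nearly linear in $w$. We prove that the table exists, but not that it can be found efficiently.

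We then consider the null that the two texts of each round are exchangeable, and any source that can be sampled from every history. Here a bettor with no table reaches wealth $\delta/(8\alpha)$, with probability at least the test's power minus $\delta$, using $\mathrm{poly}(T,1/\delta)/\alpha$ queries. Conversely, in the worst case a black-box bettor needs $\min\{w,1/\alpha\}^{\Omega(1)}/\mathrm{poly}(T)$ queries or stored bits.

## 1 Introduction

News sites, forums and social media accounts publish texts in a stream, and a platform would like to learn quickly whether a stream comes from a large language model (LLM). Chen and Wang (2024) cast this task as sequential hypothesis testing by betting. In each round their algorithm compares one text of the unknown source with one human text, places a bet, and discards both texts. It declares an LLM when its wealth reaches $1/\alpha$. They assume that a good score function is available, and they suggest designing scores for the sequential setting as future work.

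This raises a question about the whole approach. A general detector may store all the texts and analyze them jointly. Can it achieve something that no practical betting strategy can?

If computation is ignored, the answer is no. By the argument of Ville (1939), a bettor can hold as wealth the largest null probability that the detector will eventually reject, given the data so far, divided by $\alpha$. This fact and its extensions are the usual justification for restricting attention to betting (Shafer and Vovk, 2019; Ramdas et al., 2020).

However, that wealth can be very hard to compute. For a simple null it is a rare-event probability, and plain simulation needs about $1/\alpha$ trials to estimate it. For a composite null it is the value of a $T$-round game against nature, a PSPACE-hard quantity in general (Papadimitriou, 1985). Both difficulties arise in LLM detection. The law of human text is unknown, and a platform that screens millions of accounts needs a very small $\alpha$.

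Our goal is to determine the computational cost of Ville's theorem. We prove three results.

1. **An efficient Ville theorem (Theorem 1).** For adaptive hypotheses with $w$ observable states, every detector is matched by a bettor with the same level and almost the same worst-case power. Given a stored table, the overhead is polynomial even when $\alpha$ is exponentially small. The case $w=1$ already covers an operator who switches adaptively among LLMs and prompts.

2. **Sources with unrestricted memory (Theorem 2).** For the null of exchangeable pairs and a source that can be sampled from every history, $\mathrm{poly}(T,1/\delta)/\alpha$ queries suffice without a table. The price is a factor $8/\delta$ in wealth and $\delta$ in probability.

3. **A lower bound (Theorem 3).** There are sources that a detector catches with high probability, while a black-box bettor needs $\min\{w,1/\alpha\}^{\Omega(1)}/\mathrm{poly}(T)$ queries or stored bits to reach even $\alpha^{-1/2}$. This holds although the bettor can sample the source from any history.

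The classical theorem depends only on the null. These results show that its efficient version also depends on the memory of the alternative.

The closest positive results are those of Marcussen et al. (2025) and Dwork and Tankala (2025). They characterize, up to an additive error, how well small circuits distinguish i.i.d. samples from two fixed distributions. They do not treat composite or adaptive hypotheses, stopping times, or supermartingales. On the negative side, Nandakumar et al. (2024) use one-way functions to separate efficient betting from short efficient descriptions. Our lower bound is of a different kind, because the bettor is allowed to simulate the future of the source. Appendix A discusses further work and the origin of our techniques.

## 2 Preliminaries

**Problem Setup.** Texts are strings of $n$ bits. In round $t=1,\dots,T$ we observe a pair $z_t=(x_t,y_t)$, where $x_t$ is a human reference text and $y_t$ comes from the unknown source. We write $h_t=(z_1,\dots,z_t)$ for the history. A *source* is specified by a law of the next pair for every history.

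A *state* takes one of $w$ values. It starts at a fixed $s_0$ and is updated deterministically by $s_t=\mathrm{next}_t(s_{t-1},z_t)$. For every $t$ and $s$ we are given nonempty sets $\mathcal P_{t,s}$ and $\mathcal Q_{t,s}$ of laws on pairs. The hypotheses are

$$
\begin{aligned}
H_0&:\ \text{the law of } z_t \text{ given the past lies in } \mathcal P_{t,s_{t-1}} \text{ for every } t,\\
H_1&:\ \text{the law of } z_t \text{ given the past lies in } \mathcal Q_{t,s_{t-1}} \text{ for every } t.
\end{aligned}
$$

We call these *$w$-state hypotheses*. The sets need not be convex or have any efficient description. The choice of a law within a set may depend on the entire history.

Three nulls with $w=1$ are relevant here.

- The *two-sample null* consists of the laws $R\times R$, with $R$ arbitrary.
- The larger *swap null* consists of the laws invariant under $z=(x,y)\mapsto\bar z=(y,x)$.
- The *tolerance null* of Chen and Wang consists of the laws with $|\mathbb E\phi(x)-\mathbb E\phi(y)|\le\epsilon$, for a given score $\phi$.

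For the alternative, $w=1$ allows an i.i.d. LLM, or the set of output laws of several LLMs under all prompts. A larger $w$ allows a particular source with memory.

**Sequential Tests with Level $\alpha$.** A *detector* is a map $\tau(\omega,z_1,\dots,z_T)\in\{1,\dots,T,\infty\}$. Here $\omega$ is a finite random seed independent of the data, and the event $\{\tau\le t\}$ is determined by $(\omega,h_t)$. The detector has level $\alpha\in(0,1)$ if $\mathbb P(\tau\le T)\le\alpha$ for every source in $H_0$. A *call* is one evaluation of $\tau$.

We measure performance by a *reward*, which is a nonincreasing function $\rho:\{0,\dots,T,\infty\}\to[0,1]$ with $\rho(\infty)=0$. For $\rho(t)=\mathbf 1\{t\le T\}$, the quantity $\mathbb E\rho(\tau)$ is the power. For $\rho(t)=(1-t/T)_+$, it equals $1-\mathbb E[\tau\wedge T]/T$ and so measures the rejection time.

**Sequential Hypothesis Testing by Betting.** A *bettor* for $H_0$ computes a wealth $W_t\ge0$ from $h_t$ and its own coins, with $W_0=1$. The wealth must be a supermartingale under every source in $H_0$. The bettor declares an LLM at
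$$\sigma=\inf\{t:W_t\ge1/\alpha\},$$
and this test has level $\alpha$ by Ville's inequality.

Allowing the null to be adaptive places no extra burden on a bettor in the three examples above. In each of them the laws of full support are dense. Hence a supermartingale under all the i.i.d. null laws is also one under all the adaptive null sources.

## 3 Our Algorithm

Ville's strategy tracks the null probability of rejection given the true history. Our strategy never computes this probability. It forgets the true history and keeps only a *level* $v$, the reward that it can still guarantee. For each round, state and level, it stores the *cheapest* distribution over histories that guarantees $v$, meaning the one with the smallest null probability of rejection. The stored distribution stands in for the past.

When a new pair arrives, the bettor must decide which level it can now afford. We show that for each level there is a single distribution over futures which *certifies* that the level is affordable. The bettor inserts the new pair between stored pasts and stored futures, runs the detector, and averages the rewards. Additive accuracy suffices for these averages, so their cost does not depend on $\alpha$.

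Let $M$ be the smallest power of two with $M\ge6T/\delta$, and let $\kappa=1/M$. The levels are $0,\kappa,2\kappa,\dots,1$. The algorithm uses $\rho$ rounded down to a multiple of $\kappa$.

---

**Algorithm 1: Betting with stored pasts and futures**

**Require:** a table that gives, for each entry $(t,s,v)$, a list of $m$ prefixes $(\omega,h_t)$, a list of $m$ suffixes $(z_{t+1},\dots,z_T)$, a coin bias and a wealth value.

1. **Init:** $W_0\gets1$ and $v_0\gets *$, a special start symbol. With probability $\kappa$, give up all wealth in round 1 and never declare.
2. **For** $t=1,\dots,T$:
   1. Observe $z_t$ and compute $s_t$.
   2. Let $a_1,\dots,a_m$ be the prefixes at $(t-1,s_{t-1},v_{t-1})$. For each level $v$, let $b^v_1,\dots,b^v_m$ be the suffixes at $(t,s_t,v)$, and compute the score
   $$\hat g(v)=\frac1m\sum_{i=1}^m\rho\big(\tau(a_i,z_t,b_i^v)\big).$$
   3. Let $v_t$ be the largest level with $\hat g(v)>v+\kappa$, or $0$ if there is none.
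   4. Toss the coin of $(t,s_t,v_t)$. On heads set $W_t=1/\alpha$. On tails set $W_t$ to the wealth value of that entry.
   5. If $W_t\ge1/\alpha$, declare that the source is an LLM and stop.

---

**Theorem 1.** *Let $H_0,H_1$ be $w$-state hypotheses, $\tau$ a level-$\alpha$ detector, $\rho$ a reward and $\delta\in(0,1)$. There is a table with which Algorithm 1 is a bettor for $H_0$ and satisfies*
$$\inf_{H_1}\mathbb E\rho(\sigma)\ \ge\ \inf_{H_1}\mathbb E\rho(\tau)-\delta .$$
*Put $N=n+\log(2wT/\delta)$. The algorithm makes $O(NT^3/\delta^3)$ calls per round and keeps $O(\log(2wT/\delta))$ bits between rounds. The table holds $O(wNT^4/\delta^3)$ prefixes and suffixes, and $O(wT^2/\delta)$ numbers of $O(\log(2T/(\alpha\delta)))$ bits each.*

**Corollary 1.** *If in addition $H_1$ consists of one source, then a random choice among at most $T+1$ such tables gives a bettor with*
$$\mathbb P(\sigma\le t)\ge\mathbb P(\tau\le t)-\delta\qquad\text{for all }t\le T.$$

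**Remark 1.** If the detector and the state updates have circuits of size $C$, then the bettor has circuits of size $\mathrm{poly}(C,w,n,T,1/\delta,\log(1/\alpha))$. Thus, for polynomially many states, efficient detectors are no stronger than efficient bettors. The theorem also describes what a score for the sequential setting needs to depend on: the current pair, the round, the state and one level. This score evaluates the two texts of the pair together, and we do not claim that it has the form $\phi(x)-\phi(y)$.

**(Sources with Unrestricted Memory.)** A particular LLM that reads its whole history has too many states for Theorem 1 to be useful. It can, however, be continued from any history. A *sampler* for a source $Q$ takes any history $h$ and returns a fresh draw from $Q(\cdot\mid h)$, using private coins.

Let $Q^{\rm sw}$ be the source that draws from $Q(\cdot\mid h)$ and then swaps the two texts with probability $1/2$. Consider the following strategy. It draws the seed $\omega$ once. For a history $h$, it lets $\hat a(h)$ be $\alpha$ plus the fraction of $m$ fresh $Q^{\rm sw}$-continuations of $h$ on which $\tau\le T$. It updates its wealth by

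$$W_t=W_{t-1}\cdot\frac{2\,\hat a(h_{t-1},z_t)}{\hat a(h_{t-1},z_t)+\hat a(h_{t-1},\bar z_t)}.\tag{1}$$

**Theorem 2.** *Let $\tau$ have level $\alpha$ for the swap null, let $Q$ be any source with a sampler, and let $\delta\in(0,1)$. With $m=\lceil64T^3/(\alpha\delta)\rceil$, the update (1) defines a bettor for the swap null. Under $Q$,*
$$\mathbb P\Big(\max_{i\le t}W_i\ge\frac{\delta}{8\alpha}\Big)\ \ge\ \mathbb P(\tau\le t)-\delta\qquad\text{for all }t\le T.$$
*The bettor uses no table. In each round it makes $2m$ calls and at most $2mT$ sampler queries.*

**Remark 2.** Theorem 1 pays a factor $w$ and Theorem 2 pays a factor $1/\alpha$. One might hope to avoid both, since the sampler leads directly to transcripts on which the detector rejects. The next section shows that no black-box method can do so.

## 4 A Source That Is Hard to Bet Against

**Black-Box Bettors.** An *instance* is a $w$-state source together with a detector. A *black-box algorithm of cost $q\ge1$* receives $q$ bits of advice, which may depend arbitrarily on the instance, and makes at most $q$ queries in total. A query is a call to the detector, a draw from the sampler, or a request for the state after a given history. All other computation is free. Both strategies of Section 3 are of this type.

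**The Source.** Fix integers $K\ge2$ and $L\ge4$, and an even integer $b\ge2$. There are $T=KL+1$ rounds: an opening round, followed by $K$ blocks of $L$ rounds. A text consists of a $b$-bit *body* and a $b$-bit *tag*.

The opening pair is uniform, and the body of $y_1$ is called the *topic*. Each topic $i$ has an independent collection $O_i$ of three random functions, all of whose entries are independent:

- $\mathrm{hash}(t,r,z)$ is a uniform $b$-bit string;
- $\mathrm{tag}(t,r,d)$ is a uniform $b$-bit string, for each body $d$;
- $\mathrm{mine}(h,d)$ is a bit that equals $1$ with probability $4/L$, for each history $h$ with topic $i$ and each body $d$.

The state after round $t\ge1$ is $(i,r_t)$, where $r_0=0$ and $r_t=\mathrm{hash}(t,r_{t-1},z_t)$. Hence $w=4^b$.

In round $t\ge2$, a text with body $d$ is *signed* if its tag equals $\mathrm{tag}(t,r_{t-1},d)$. The source draws $x_t$ uniformly and, independently, draws $y_t$ uniformly among the signed texts. It does not use the mine bits.

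**The Detector.** Round $t\ge2$ is *proper* if $y_t$ is signed and $x_t$ is not. It *hits a mine* if either of the following holds:

- $y_t$ is unsigned and its body $d$ has $\mathrm{mine}(h_{t-1},d)=1$;
- $x_t$ is signed and its body $d$ has $\mathrm{mine}(h_{t-1},d)=1$.

A block is *clean* if at least $3L/4$ of its rounds are proper. At time $T$ the detector scans the blocks backwards, from $K$ to $1$.

- If the current block hits a mine, the detector stops without declaring.
- Otherwise, if the block is clean, it declares an LLM.
- Otherwise it *passes* the block and continues. If it passes all blocks, it does not declare.

Every block of the real stream carries strong evidence, but a bettor cannot see it. After the first block, whether the current block is clean no longer affects the verdict, because the preceding block is clean. Within the first block it affects the verdict only for futures that pass all $K-1$ later blocks, and the mines make such futures hard to find.

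**Theorem 3.** *Let $\alpha\le e^{-128}$ and let $w\ge16$ be a power of $16$. There is a choice of parameters, with $n=\log_2w$ and $T=O(\ln^2(1/\alpha))$, for which the following hold.*

1. *In every instance, the detector has level $\alpha$ for the swap null and power at least $1-T/\sqrt w$ against the source.*
2. *Suppose a black-box algorithm of cost $q$ is a bettor for the two-sample null on every instance. Then, over the random instance, its source and all coins,*
$$\mathbb P\Big(\max_{t\le T}W_t\ge\alpha^{-1/2}\Big)\ \le\ \frac{16\,T^2q^2}{\min\{w,1/\alpha\}^{1/160}}.$$

**Remark 3.** Take the swap null and one $w$-state source. Ask a bettor to reach wealth $1/(32\alpha)$ with probability at least the detector's power minus $1/4$. By Theorems 1 and 2, cost $\min\{w,1/\alpha\}$ suffices, up to a factor polynomial in $n$, $T$, $\log(1/\alpha)$ and the seed length. By Theorem 3, cost $\min\{w,1/\alpha\}^{1/320}/(6T)$ is necessary for the instances above when $w\ge16T^2$. Up to those polynomial factors, the worst-case black-box cost is therefore $\min\{w,1/\alpha\}^{\Theta(1)}$. We have not optimized the exponent.

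## 5 Conclusion

For adaptive hypotheses with polynomially many observable states, every efficient detector can be replaced by an efficient bettor with the same level and almost the same worst-case power. This gives a computational justification for online detectors that bet on each pair of texts and then discard it. For a source with long memory the black-box statement fails, even when the bettor can run the source.

Three questions remain open. Our tables are obtained by an existence argument, and it would be useful to know when they can be learned. Theorem 1 does not cover hidden states. Finally, Theorem 3 concerns black-box bettors, and we do not know whether its analogue holds for bettors that see the code of the detector and of the sampler.

## Appendix A: More Related Works

### A.1 Related Works of Detecting Machine-Generated Texts

Offline detectors assign a score to a single text (Bao et al., 2023), and some come with error guarantees (Zhou et al., 2026). Garland (2026) studies statistical limits that arise from the diversity of human writers. Chen and Wang (2024) convert a given score into a sequential test. We study the opposite direction, in which a given test is converted into bets.

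### A.2 Related Works of Sequential Hypothesis Testing by Betting

Koning and van Meer (2025) obtain sequential tests from conditional rejection probabilities. For composite nulls, supermartingales correspond to nulls that are closed under adaptive switching, while general nulls require e-processes (Ramdas et al., 2021; Ruf et al., 2022). These results do not bound computation. Adaptive choice of laws under both hypotheses is the model of Brandão et al. (2020).

Shekhar and Ramdas (2023) and Ramdas (2026) develop two-sample betting. Taga et al. (2026) study bets that depend on the wealth and the remaining time. Antisymmetric bets such as (1) are standard. The coin in Algorithm 1 plays the same role as the randomization of Ramdas and Manole (2023).

### A.3 Related Works in Complexity Theory

Meyer et al. (2025) define error exponents for efficient tests on i.i.d. data. Several of our techniques have well-known relatives.

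- Merging histories with similar acceptance probabilities resembles the rounding of monotone branching programs (Meka and Zuckerman, 2013). Our detectors need not be monotone, and choosing the cheapest representative takes the place of monotonicity.
- Using a promised value as the state comes from repeated games (Abreu et al., 1990).
- Minimax followed by sampling appears in Nisan's proof of the hard-core lemma (Impagliazzo, 1995).
- The random topic in Section 4 is a salt, the usual defense against advice (Coretti et al., 2018).

## Appendix B: Prices and Certificates

A *node* is a pair $(t,s)$ such that some history of length $t$ leads to state $s$. A *past* at this node is a distribution $\mu$ on prefixes $(\omega,h_t)$ whose history leads to $s$. A past is *running* if it is supported on prefixes with $\tau>t$.

Consider the laws of $(z_{t+1},\dots,z_T)$ that start from state $s$ and obey the constraints of $H_0$. Let $\mathcal F^0_{t,s}$ be their closed convex hull, and define $\mathcal F^1_{t,s}$ in the same way from $H_1$. Passing to the hull does not change the supremum or infimum of an expectation. At $t=T$ the only suffix is the empty one.

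Write $\mu\otimes S$ for an independent prefix and suffix, and define

$$u(\mu)=\max_{S\in\mathcal F^0_{t,s}}\mathbb P_{\mu\otimes S}(\tau\le T),\qquad G(\mu,S)=\mathbb E_{\mu\otimes S}\,\rho(\tau\vee t),\qquad \ell(\mu)=\min_{S\in\mathcal F^1_{t,s}}G(\mu,S).$$

Both $u$ and $\ell$ are continuous with values in $[0,1]$, and $u$ is convex. The law $\nu_0$ of the seed is a running past at $(0,s_0)$, and

$$u(\nu_0)\le\alpha,\qquad \ell(\nu_0)=\inf_{H_1}\mathbb E\rho(\tau).\tag{2}$$

For a past $\nu$ at $(t,s)$, let $\nu z$ be the past at $(t+1,\mathrm{next}_{t+1}(s,z))$ obtained by appending $z$.

**Lemma 1.**

*(a) Let $\mu$ be a past at time $t$, let $p=\mu(\tau\le t)$, and let $\nu$ be $\mu$ conditioned on $\tau>t$. Then*
$$u(\mu)=p+(1-p)u(\nu),\qquad\ell(\mu)=p\rho(t)+(1-p)\ell(\nu).$$
*When $p=1$, the terms containing $\nu$ are omitted.*

*(b) Let $\nu$ be a running past at $(t,s)$ with $t<T$. For all $P\in\mathcal P_{t+1,s}$ and $Q\in\mathcal Q_{t+1,s}$,*
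$$\mathbb E_{z\sim P}\,u(\nu z)\le u(\nu),\qquad\mathbb E_{z\sim Q}\,\ell(\nu z)\ge\ell(\nu).$$

*Proof.* (a) A prefix with $\tau\le t$ has rejection probability $1$ and reward $\rho(t)$, whatever the suffix is.

(b) For each $z$, choose a suffix law $S_z$ that obeys $H_0$ from the node of $\nu z$. Drawing $z\sim P$ and then following $S_z$ obeys $H_0$ from $(t,s)$. Hence
$$\mathbb E_{z\sim P}\,\mathbb P_{\nu z\otimes S_z}(\tau\le T)\le u(\nu).$$
Taking the supremum over each $S_z$ gives the first inequality. The second follows in the same way with infima, since $\tau\vee t=\tau\vee(t+1)$ on a running past. ∎

The *price* of level $v$ at a node is
$$c(t,s,v)=\min\{u(\mu):\ \mu\text{ is a past at }(t,s)\text{ with }\ell(\mu)\ge v\}.$$
It is $+\infty$ if there is no such past. Otherwise the minimum is attained, by compactness. The next lemma lets us bound the possibly tiny number $u(\mu)$ from below by estimating an ordinary expectation.

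**Lemma 2.** *For every node $(t,s)$ and level $v$ there is $S_{t,s,v}\in\mathcal F^1_{t,s}$ such that every past $\mu$ at that node satisfies*
$$G(\mu,S_{t,s,v})>v\quad\Longrightarrow\quad u(\mu)\ge c(t,s,v).$$

*Proof.* The set $U=\{\mu:u(\mu)<c(t,s,v)\}$ is convex. If it is empty, any suffix law in $\mathcal F^1_{t,s}$ works.

Otherwise, the definition of the price gives $\ell<v$ on $U$. By continuity, $\ell\le v$ on its closure $\overline U$. The function $G$ is bilinear, and $\overline U$ and $\mathcal F^1_{t,s}$ are compact convex sets in finite dimension. The minimax theorem gives
$$\min_{S\in\mathcal F^1_{t,s}}\max_{\mu\in\overline U}G(\mu,S)=\max_{\mu\in\overline U}\ell(\mu)\le v.$$
Let $S_{t,s,v}$ attain the minimum. Then $G(\mu,S_{t,s,v})>v$ implies $\mu\notin U$. ∎

## Appendix C: Proof of Theorem 1

We first round $\rho$ down to multiples of $\kappa$. The result is still a reward, and every expected reward changes by at most $\kappa$. We use the rounded reward below, including in the definitions of Appendix B.

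**1. The Table.** For each entry $(t,s,v)$ with $t\ge1$ and finite price, fix a past $\mu_{t,s,v}$ that attains the price. Decompose it as in Lemma 1(a), with stopping probability $p_{t,s,v}$ and running part $\nu_{t,s,v}$.

The coin bias $\bar p_{t,s,v}$ is $p_{t,s,v}$ rounded down to a multiple of $\kappa$. If $p_{t,s,v}=1$, the coin always lands heads and no running part is needed. The start entry $(0,s_0,*)$ has running part $\nu_0$.

Let $\eta=\alpha\kappa/T$, and let $\lceil\cdot\rceil_\eta$ denote rounding up to a multiple of $\eta$. For $t\ge1$, the wealth value of the entry is
$$\frac{\lceil u(\nu_{t,s,v})\rceil_\eta+(T-t)\eta}{\alpha}.$$
The start entry has wealth value $1+\kappa=(\alpha+T\eta)/\alpha$. By (2), every entry at time $t$ with running part $\nu$ has wealth value at least $(u(\nu)+(T-t)\eta)/\alpha$.

Now draw $m$ independent prefixes from each running part, and $m$ independent suffixes from each $S_{t,s,v}$. Fix an entry at time $t-1$ with running part $\nu$, a pair $z$ leading to state $s$, and a level $v$. The corresponding score is an average of $m$ independent variables in $[0,1]$ with mean $G(\nu z,S_{t,s,v})$.

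There are at most $Tw(M+1)^24^n$ such scores. Take
$$m=\big\lceil M^2\ln\big(2Tw(M+1)^24^n\big)\big\rceil=O(NT^2/\delta^2).$$
By Hoeffding's inequality and a union bound, with positive probability all the scores satisfy

$$|\hat g(v)-G(\nu z,S_{t,s,v})|\le\kappa.\tag{3}$$

Fix lists with this property.

**2. One Round.** Let $\nu$ be the running part of the current entry before round $t$. We claim that, for every value $z$ of $z_t$,

$$c(t,s_t,v_t)\le u(\nu z)\qquad\text{and}\qquad v_t\ge\ell(\nu z)-3\kappa.\tag{4}$$

If $v_t=0$, the first inequality holds because every past has $\ell\ge0$. Otherwise $\hat g(v_t)>v_t+\kappa$. By (3) we get $G(\nu z,S_{t,s_t,v_t})>v_t$, and Lemma 2 applies. In particular, the algorithm visits only entries of finite price.

The second inequality is trivial if $\ell(\nu z)\le3\kappa$. Otherwise there is a level $v$ in $[\ell(\nu z)-3\kappa,\ \ell(\nu z)-2\kappa)$. Since $S_{t,s_t,v}\in\mathcal F^1_{t,s_t}$, (3) gives
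$$\hat g(v)\ge\ell(\nu z)-\kappa>v+\kappa.$$
Hence $v_t\ge v$, which proves (4).

In the next two parts we let the algorithm run until its first heads, at a time $\sigma'$, and we freeze the wealth there. Then $\sigma\le\sigma'$, and the wealth of Algorithm 1 is this process stopped at $\sigma$. We write $p$, $\bar p$ and $\nu'$ for the quantities attached to $(t,s_t,v_t)$.

**3. Level-$\alpha$ Sequential Test.** Condition on everything before round $t$ and on $z_t=z$. We use $\bar p\le p$ and $u(\nu')\le1$, then Lemma 1(a), and then (4):
$$
\begin{aligned}
\mathbb E[\alpha W_t\mid\text{past},z]&\le\bar p+(1-\bar p)u(\nu')+(T-t+1)\eta\\
&\le c(t,s_t,v_t)+(T-t+1)\eta\\
&\le u(\nu z)+(T-t+1)\eta .
\end{aligned}
$$
Under $H_0$, Lemma 1(b) bounds the average over $z$ by $u(\nu)+(T-t+1)\eta$. This is at most $\alpha$ times the wealth value of the entry at time $t-1$.

For $t\ge2$ this is the supermartingale inequality. For $t=1$, the initial coin gives $\mathbb EW_1\le(1-\kappa)(1+\kappa)\le1$. Thus Algorithm 1 is a bettor for $H_0$.

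**4. Power and Rejection Time.** Condition on not giving up at the start. Let $Y_t=\rho(\sigma')$ if $\sigma'\le t$. Otherwise let $Y_t$ be the value of $\ell$ at the running part of the current entry.

On $\{\sigma'\ge t\}$, Lemma 1(a) and (4) give
$$
\mathbb E[Y_t\mid\text{past},z]=\bar p\rho(t)+(1-\bar p)\ell(\nu')\ \ge\ \ell(\mu_{t,s_t,v_t})-\kappa\ \ge\ v_t-\kappa\ \ge\ \ell(\nu z)-4\kappa .
$$
Under any source in $H_1$, Lemma 1(b) then yields $\mathbb EY_t\ge\mathbb EY_{t-1}-4\kappa$.

A running past at time $T$ has $\tau=\infty$ and hence $\ell=0$. Therefore $Y_T=\rho(\sigma')\le\rho(\sigma)$, and
$$\mathbb E\rho(\sigma)\ge\ell(\nu_0)-4T\kappa.$$
The initial coin and the rounding of $\rho$ each cost at most $\kappa$. By (2), the total loss is at most $(4T+2)\kappa\le\delta$.

**5. Resources.** A round makes $(M+1)m$ calls, and only the current entry is carried to the next round. There are $O(wTM)$ entries, each with at most $2m$ prefixes and suffixes. The coin biases are multiples of $\kappa$. The wealth values are multiples of $\kappa/T$ and are at most $1/\alpha+1$. These counts give the stated bounds. ∎

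**Proof of Corollary 1.** For a probability vector $\lambda$ on $\{1,\dots,T\}$, let $\rho_\lambda(j)=\sum_{t\ge j}\lambda_t$. Theorem 1 gives a bettor with
$$\sum_t\lambda_t\big(\mathbb P(\sigma\le t)-\mathbb P(\tau\le t)\big)\ge-\delta.$$
The construction depends only on the rounded reward, so finitely many bettors suffice for all $\lambda$. By the minimax theorem, some mixture of them satisfies the inequality for every $t$ separately. By Carathéodory's theorem in $\mathbb R^T$, a mixture of at most $T+1$ of them does so. A random choice among bettors is again a bettor. ∎

## Appendix D: Proof of Theorem 2

**1. Validity.** Fix the past, and let $e(z)$ be the mean of the factor in (1) over the fresh continuations. Exchanging $z$ and $\bar z$ exchanges the roles of the two estimates, so $e(z)+e(\bar z)=2$. The factor is therefore nonnegative with conditional mean $1$ under every swap-invariant law.

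**2. Wealth with Exact Probabilities.** Given the seed, let $a(h)$ be $\alpha$ plus the probability that $\tau\le T$ when $h$ is continued by $Q^{\rm sw}$. Since $Q^{\rm sw}$ belongs to the swap null, $\mathbb E_\omega a(h_0)\le2\alpha$. Define

$$\bar a_t=\frac{a(h_{t-1},z_t)+a(h_{t-1},\bar z_t)}2,\qquad W_t^\circ=\prod_{i\le t}\frac{a(h_i)}{\bar a_i},\qquad \Pi_t=\frac{a(h_0)}{2\alpha}\prod_{i\le t}\frac{\bar a_i}{a(h_{i-1})}.$$

The products telescope to $a(h_t)=2\alpha\,W_t^\circ\,\Pi_t$.

By the definition of $Q^{\rm sw}$, the conditional mean of $\bar a_t$ *under $Q$* is $a(h_{t-1})$. Thus $\Pi$ is a nonnegative martingale under $Q$, with mean at most $1$. By Ville's inequality, $\max_t\Pi_t<2/\delta$ with probability at least $1-\delta/2$.

If $\tau\le T$, then $a(h_\tau)=1+\alpha$. On the event above, this gives $W_\tau^\circ\ge\delta/(4\alpha)$.

**3. Estimation Error.** Each estimate $\hat a$ has mean $a\ge\alpha$ and variance at most $a/m$. By Chebyshev's inequality, its relative error exceeds $1/(4T)$ with probability at most $16T^2/(m\alpha)$. Hence all $2T$ estimates have relative error at most $1/(4T)$, except with probability $\delta/2$.

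In that case each factor in (1) is at least $1-1/(2T)$ times its exact value, and so $W_t\ge W_t^\circ/2$ for all $t$. Outside an event of probability $\delta$, we conclude that $\tau\le T$ implies $W_\tau\ge\delta/(8\alpha)$. ∎

## Appendix E: Proof of Theorem 3

**1. Level and Power of the Detector.** Fix an instance. The pairs $z$ and $\bar z$ cannot both be proper. Under the swap null, each round is therefore proper with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, a block is clean with probability at most $e^{-L/8}$. The detector declares only if some block is clean, so its level is at most $Ke^{-L/8}$.

Under the source, a round after the first is improper only if $x_t$ is signed, which has probability $2^{-b}$. A proper round hits no mine. Hence the power is at least $1-T2^{-b}$.

**2. Passing Many Blocks Is Hard.**

**Lemma 3.** *Fix everything except the mine bits used in blocks $2,\dots,K$. Suppose an algorithm learns about those bits only through at most $q$ detector calls. The probability that the scan of some call passes all the blocks $K,\dots,2$ is at most $q(2/3)^{K-1}$.*

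*Proof.* Reveal mine bits only when a scan examines the block that uses them. For $2\le j\le K$, consider the calls whose scan reaches block $j$, and define three sets.

- $\mathcal A_j$ contains their histories up to the start of block $j$.
- $\mathcal C_j$ contains their histories up to the end of block $j$.
- $\mathcal B_j\subseteq\mathcal A_j$ contains the histories, up to the start of block $j$, of those calls that also pass block $j$.

Then $|\mathcal C_K|\le q$, and $\mathcal C_j=\mathcal B_{j+1}$ for $j<K$.

Consider the first call that reaches block $j$ with a given history $h\in\mathcal A_j$. No mine bit of block $j$ that is indexed by $h$ or an extension of $h$ has been read before. To be passed, the block must not be clean, so it has more than $L/4$ improper rounds. Each of these rounds has its own fresh bit that would cause a hit. The conditional probability of passing is thus at most $(1-4/L)^{L/4}\le1/2$. If $F_j$ counts the histories that pass at their first attempt, then $\mathbb EF_j\le\frac12\mathbb E|\mathcal A_j|$.

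Every history in $\mathcal A_j$ has an extension in $\mathcal C_j$. Every history in $\mathcal B_j$ whose first attempt failed has at least two, because the history up to the end of block $j$ determines whether that block is passed. Hence
$$|\mathcal C_j|\ge|\mathcal A_j|+|\mathcal B_j|-F_j.$$
Taking expectations gives
$$\mathbb E|\mathcal C_j|\ge\tfrac12\mathbb E|\mathcal A_j|+\mathbb E|\mathcal B_j|\ge\tfrac32\mathbb E|\mathcal B_j|.$$
By induction, $\mathbb E|\mathcal B_2|\le q(2/3)^{K-1}$. Markov's inequality finishes the proof. ∎

**3. One Round Is Indistinguishable from the Null.** Fix $t\ge2$ and consider two experiments. In both, the instance is random and $h_{t-1}$ comes from its source. In the *real* experiment, $z_t$ also comes from the source. In the *null* experiment, $z_t$ is uniform. Let $d^*$ be the body of $y_t$, and let $\xi=\mathrm{mine}(h_{t-1},d^*)$.

**Lemma 4.** *Let $\Phi\in[0,1]$ be computed from $h_t$ by a black-box algorithm of cost $q$. Then*
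$$\big|\mathbb E_{\rm real}[\Phi(1-\xi)]-\mathbb E_{\rm null}[\Phi(1-\xi)]\big|\le\varepsilon:=8Tq^22^{-b/4}+q(2/3)^{K-1}.$$

*Proof.* We simplify both experiments twice and then couple them. The algorithm is always cut off after $q$ queries.

*Removing the advice.* Let $i$ be the real topic, which is uniform and independent of the instance. Let $B$ be a uniformly random set of $k=2^{b/2}$ topics that contains $i$. Each query involves at most one topic. The algorithm therefore queries a topic in $B\setminus\{i\}$ with probability at most $q2^{-b/2}$. Make it stop and output $0$ just before such a query.

The outcome now depends only on $B$, $i$, the advice, the collections outside $B$, the collection $O_i$, and fresh coins. Condition on $B$ and on the collections outside $B$. The $O_j$ with $j\in B$ are independent, so their mutual informations with the advice sum to at most $q\ln2$. Moreover, $i$ is uniform in $B$. By Pinsker's inequality, replacing $O_i$ by an independent copy changes the joint law by at most $\sqrt{q/k}=\sqrt q\,2^{-b/4}$ in total variation.

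Make this replacement and condition on the other variables listed above. We are left with one random collection and an algorithm without advice.

*Removing the hash.* The real history and the queries involve at most $q+1$ histories of each length. Reveal hash values only when they are needed. Until two distinct histories of the same length receive the same value, each new history receives a fresh uniform value. Such a collision therefore has probability at most $Tq^22^{-b}$.

Until a collision occurs, the experiment agrees with an ideal one, in which hash values are independent across histories and tags are independent across pairs (history, body). We work with the ideal experiments from now on.

*Coupling.* Give the two experiments the same $h_t$, the same coins, and the same entries of all three functions, with one exception. The tag entry at $(h_{t-1},d^*)$ equals the tag of $y_t$ in the real experiment. In the null experiment it is an independent uniform string. Both marginal laws are correct, and $\xi$ is the same in both.

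Suppose that $\xi=0$. The two runs agree until some query receives different answers. State queries never do. A sampler query can do so only if it draws the body $d^*$ for the source text, which has total probability at most $q2^{-b}$.

Now consider a detector call. The exceptional entry matters only if the input extends $h_{t-1}$. Since $\xi=0$, the entry cannot affect whether a mine is hit. It can only affect whether round $t$ is proper, and hence whether the block $j$ containing round $t$ is clean. The verdicts can therefore differ only if the scan reaches block $j$ and that block hits no mine. There are two cases.

- Suppose $j\ge2$. Except with probability $T2^{-b}$, all the rounds $2,\dots,t-1$ of the real history are proper. Then block $j-1$ is clean and hits no mine. The detector declares whether or not block $j$ is clean, so the verdicts agree.
- Suppose $j=1$. Then the scan must pass blocks $K,\dots,2$. The history $h_t$ and the answers to all other types of query do not depend on the mine bits. Lemma 3, applied to the real run, bounds the probability of such a call by $q(2/3)^{K-1}$.

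Counting both simplifications in both experiments, the total error is at most
$$2q2^{-b/2}+2\sqrt q\,2^{-b/4}+2Tq^22^{-b}+(q+T)2^{-b}+q(2/3)^{K-1}\le\varepsilon.\qquad∎$$

**4. Upper Bound on the Wealth.** Fix an instance. Every history has positive probability under uniform pairs, and the two-sample null may continue it with any law $R\times R$. Taking $R$ uniform on $\{x,y\}$ gives the pair $(x,y)$ probability at least $1/4$. Hence a bettor satisfies

$$\mathbb E[W_t\mid\text{past},\,z_t=z]\le4W_{t-1}\qquad\text{for every past and every }z.\tag{5}$$

Let $\gamma=1+16/L$ and $\Lambda\ge1$. Let $\theta$ be the first $t\ge1$ with $W_t\ge\Lambda\gamma^{t-1}$, and define

$$\Psi_t=\begin{cases}1,&\theta\le t,\\ W_t/(\Lambda\gamma^{t-1}),&\theta>t.\end{cases}$$

The first pair is uniform, so $\mathbb E\Psi_1\le1/\Lambda$. For $t\ge2$, let $I=\mathbf 1\{\theta\ge t\}$. We bound $\mathbb E_{\rm real}[I\Psi_t]$ by splitting according to $\xi$.

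*The part with $\xi=1$.* Given the instance and the past, $\xi$ equals $1$ with probability $f$, the fraction of bodies $d$ with $\mathrm{mine}(h_{t-1},d)=1$. The real history is independent of the mine bits. Thus $f$ is an average of $2^b$ independent bits of mean $4/L$, and $\mathbb E|f-4/L|\le2^{-b/2}$. By (5),
$$\mathbb E_{\rm real}[I\Psi_t\xi]\le\frac4\gamma\,\mathbb E[I\Psi_{t-1}f]\le\frac{16}{L\gamma}\,\mathbb E[I\Psi_{t-1}]+4\cdot2^{-b/2}.$$

*The part with $\xi=0$.* Apply Lemma 4 to $\Phi=I\Psi_t$, and then use the supermartingale inequality for a uniform pair:
$$\mathbb E_{\rm real}[I\Psi_t(1-\xi)]\le\mathbb E_{\rm null}[I\Psi_t]+\varepsilon\le\frac1\gamma\,\mathbb E[I\Psi_{t-1}]+\varepsilon .$$

The two coefficients sum to $1$, and $\Psi_t=\Psi_{t-1}$ when $I=0$. Therefore
$$\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}+\varepsilon+4\cdot2^{-b/2}.$$
We sum over $t$ and use $\gamma^{T-1}\le e^{16K}$ to obtain

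$$\mathbb P\Big(\max_{t\le T}W_t\ge\Lambda e^{16K}\Big)\le\mathbb E\Psi_T\le\frac1\Lambda+12T^2q^22^{-b/4}+Tq(2/3)^{K-1}.\tag{6}$$

**5. Choice of Parameters.** Take
$$b=\tfrac12\log_2w,\qquad K=\Big\lfloor\frac{\ln(1/\alpha)}{64}\Big\rfloor,\qquad L=\lceil8\ln(K/\alpha)\rceil,\qquad\Lambda=\alpha^{-1/4}.$$
Then $b$ is even, $K\ge2$, $L\ge4$ and $T=O(\ln^2(1/\alpha))$. By Part 1, the level is at most $\alpha$ and the power is at least $1-T/\sqrt w$.

Moreover, $\Lambda e^{16K}\le\alpha^{-1/2}$ and $2^{-b/4}=w^{-1/8}$. Since $\ln(3/2)/64>1/160$, we also have $(2/3)^{K-1}\le\frac94\alpha^{1/160}$. The right side of (6) is therefore at most
$$\alpha^{1/4}+12T^2q^2w^{-1/8}+\tfrac94Tq\,\alpha^{1/160}\ \le\ \frac{16\,T^2q^2}{\min\{w,1/\alpha\}^{1/160}}.\qquad∎$$
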